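# Kernel-based error bounds along entire trajectories of bilinear Koopman surrogate models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strässer et al. bounded the one-step residual of a bilinear, kernel-based surrogate of an unknown control-affine system. We bound the error along entire trajectories, with the state lifted only once. The data, the Wendland dictionary and the bilinear form are unchanged, but the matrices are constructed differently. For sufficiently smooth dynamics and kernels, the error is proportional to the states and inputs and has order $h^{s-1/2}+\Delta t$. Here $s$ is the kernel smoothness, and the fill distance $h$ and the sampling period $\Delta t$ are small but otherwise unrelated. In general, the constant grows exponentially with time. On a forward invariant domain, it is independent of the horizon for all admissible inputs if the system is incrementally exponentially stable, and for inputs of bounded energy if the origin is exponentially stable on that domain. The one-step bound also improves and no longer involves the inverse kernel matrix. Examples show that the order in $\Delta t$ is optimal among all bilinear surrogates with affine read-out.

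## I. INTRODUCTION

Koopman methods replace a nonlinear control system by a bilinear system in a lifted state, and their guarantees rest on bounds for the resulting error [2]. For kernel extended dynamic mode decomposition (kEDMD), pointwise bounds were obtained in [3] and extended to controlled systems in [4], [5]. Strässer, Schaller, Berberich, Worthmann and Allgöwer [1] proved such a bound for a surrogate that is bilinear in the lifted state and the physical input. Models that also lift the input are studied in [6]. These bounds concern a single step. When a surrogate is simulated, its residuals are multiplied by products of the learned matrices (see [7] for the linear case), and a small residual does not control these products.

Convergence over a fixed horizon is known in $L^2$ and in probabilistic settings [8], [9]. Bounds for all times are known for Carleman truncations of a given analytic system near a stable equilibrium [10]. Systems with fading memory can be approximated for all times by Volterra or state-affine models [11], [12], but these theorems do not give rates in terms of data. Stability can also be imposed during learning [13], and the relation between contraction and Koopman embeddings is studied in [14]. We are not aware of a finite-data pointwise bound for bilinear surrogates that is uniform in the horizon and assumes neither an invariant dictionary nor stability of the learned matrices.

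In this paper, we prove such a bound in the setting of [1], for kernel smoothness $s>(n+1)/2$ and $C^{2s+1}$ dynamics in dimension $n$. Our theorem sharpens the one-step bound of [1] and extends it to any number of steps. For stable systems on a forward invariant domain, past residuals are forgotten at any prescribed rate below the contraction rate of the system. The main device is a damping term built from a high-order filter whose norm is close to one in the unknown contraction metric. This metric never has to be computed.

Damping of unresolved scales is familiar from spectral viscosity [15] and kernel hyperviscosity [16]. Our use of a strong and a weak norm follows the perturbation theory of transfer operators [17], and the metric is a Finsler–Lyapunov function in the sense of [18].

## II. PRELIMINARIES

Section II-A describes the system and the data. Section II-B collects the approximation results we use, and Section II-C recalls the bound to be improved.

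### A. Problem setting

The unknown system is
$$\dot x=V_u(x):=f_c(x)+G_c(x)u,\qquad f_c(0)=0, \tag{1}$$
with $x\in\mathbb X\subset\mathbb R^n$ and $u\in\mathbb U\subset\mathbb R^m$. Both sets are compact convex neighborhoods of the origin. We write $V=[f_c\ \ G_c]$. Holding the input for a period $\Delta t$ gives the sampled system $x_{k+1}=F_{u_k}(x_k)$, and we set $t_k=k\Delta t$.

The data are those of [1]. Let $\mathcal X=\{\xi_1,\dots,\xi_d\}\subset\mathbb X$ consist of distinct points with $\xi_1=0$, and let $h=\sup_{x\in\mathbb X}\operatorname{dist}(x,\mathcal X)$ be its fill distance. At each $\xi_j$ we observe $\xi_{jl}^+=F_{u_{jl}}(\xi_j)$ for inputs $u_{j1},\dots,u_{jd_j}\in\mathbb U$.

**Assumption 1.** There is $C_U>0$ such that every matrix
$$\bar U_j=\begin{bmatrix}1&\cdots&1\\u_{j1}&\cdots&u_{jd_j}\end{bmatrix}$$
has rank $m+1$ and satisfies $\sqrt{d_j}/\sigma_{\min}(\bar U_j)\le C_U$.

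The same ratio enters the constants in [1]. The data points need not be evenly spread.

### B. Reproducing kernel Hilbert spaces

Let $\phi_y(x)=\theta_{n,s}(\|x-y\|)$ be the Wendland kernel of smoothness degree $s\in\mathbb N$. We denote its kernel matrix on $\mathcal X$ by $K_{\mathcal X}$ and its interpolation operator by $I_{\mathcal X}$. Its native space is $H^\tau(\mathbb R^n)$ with $\tau=s+(n+1)/2$, up to equivalence of norms [19, Theorem 10.35].

The kernel is $C^{2s}$. The function $\theta_{n,s}$ vanishes on $[1,\infty)$, and on $[0,1]$ it is a polynomial whose lowest odd power is $2s+1$ [19, Theorems 9.12 and 9.13]. Hence $\phi_y$ has bounded weak derivatives up to order
$$p:=2s+1.$$

**Assumption 2.** We have $s>(n+1)/2$, and $V$ is $C^p$ in a neighborhood of $\mathbb X$.

After a cutoff, $V$ is $C^p$ and compactly supported in $\mathbb R^n$. For small $\Delta t$, this does not change $F_u$ on $\mathbb X$. We equip $H^p=H^p(\mathbb R^n)$ with the norm $\|(1-\Delta)^{p/2}g\|_{L^2}$, whose reproducing kernel is a Matérn kernel. We also use the seminorms
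$$|g|_j=\max_{1\le i\le j}\|D^ig\|_{L^\infty(\mathbb X)}.$$

**Lemma 3.** Let $k>n/2$ and $\Omega=t\mathbb X$ with $t\in[1,2]$. There are $C,\nu_0>0$, depending only on $k$, $p$ and $\mathbb X$, such that the following hold.

(a) If a finite set $Y\subset\Omega$ has fill distance at most $\nu\le\nu_0$ in $\Omega$, then for $0\le j<k-n/2$,
$$\|g\|_{C^j(\Omega)}\le C\big(\nu^{k-j-n/2}\|g\|_{H^k(\Omega)}+\nu^{-j}\max\nolimits_Y|g|\big).$$
If, moreover, $k$ is an integer and $g|_Y=0$, then $\|g\|_{H^{k-1}(\Omega)}\le C\nu\|g\|_{H^k(\Omega)}$.

(b) If the points of a finite set $Y$ are at least $\varrho\le1$ apart, then each $g\in H^k$ agrees on $Y$ with a function $g^\sharp$ such that $\|g^\sharp\|_{H^k}+\varrho\|g^\sharp\|_{H^{k+1}}\le C\|g\|_{H^k}$.

(c) For integer $k$, $\|vg\|_{H^k}\le C\|v\|_{H^k}\|g\|_{H^k}$. For $|\alpha|\le p$,
$$\|\partial^\alpha(vg)-v\partial^\alpha g\|_{L^2}\le C\big(\|\nabla v\|_{L^\infty}\|g\|_{H^{p-1}}+\|v\|_{H^p}\|g\|_{L^\infty}\big).$$

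*Proof.* Part (a) is [20, Theorem 4.1], applied to a maximal $\nu$-separated subset of $Y$. Uniformity in $t$ follows by scaling. In (b), take the interpolant of bandwidth $C/\varrho$ from [21, Theorem 3.4]. Part (c) is [22, Lemma 3.4]. ∎

### C. Koopman operator

The Koopman operator for the input $u$ is $\mathcal K_ug=g\circ F_u$. As in [1], we use the lifting $\Psi=\Phi-\Phi(0)$ with $\Phi=[\phi_{\xi_1}\ \cdots\ \phi_{\xi_d}]^\top$, and surrogates of the form
$$z_{k+1}=A(u_k)z_k+B_0u_k,\qquad A(u)=A+\sum_{i=1}^m u^{(i)}B_i,\qquad z_0=\Psi(x_0). \tag{2}$$
Here $u^{(i)}$ is the $i$th entry of $u$. The residual is
$$r(x,u)=\Psi(F_u(x))-A(u)\Psi(x)-B_0u.$$
For the kEDMD matrices, [1, Theorem 5 and Remark 6] give $\|r(x,u)\|\le\tilde c_x\|x\|+\tilde c_u\|u\|$, with constants of the orders
$$\tilde c_x\asymp\sqrt d\,\big(h^{s-1/2}+\Delta t^2\|K_{\mathcal X}^{-1}\|\big),\qquad \tilde c_u\asymp\sqrt d\,\Delta t^2\|K_{\mathcal X}^{-1}\|. \tag{3}$$
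Since $d\ge ch^{-n}$, the constant $\tilde c_x$ can tend to zero only if $s>(n+1)/2$. This is the range in Assumption 2.

## III. DAMPED BILINEAR SURROGATE MODEL WITH TRAJECTORY ERROR BOUNDS

We construct the matrices of (2) in Section III-A and state the error bounds in Section III-B. Throughout,
$$\varepsilon:=h^{s-1/2}+\Delta t.$$

### A. Data-driven surrogate model estimation

First, we estimate the vector fields. Let $\hat V=[\hat f_c\ \ \hat G_c]$ minimize
$$\|\hat V\|_{H^p}+\frac1{\Delta t^2}\max_{j,l}\Big\|\hat V_{u_{jl}}\Big(\frac{\xi_j+\xi_{jl}^+}2\Big)-\frac{\xi_{jl}^+-\xi_j}{\Delta t}\Big\| \tag{4}$$
subject to $\hat f_c(0)=0$. By orthogonal projection, it suffices to search among combinations of Matérn kernels centered at the midpoints and at the origin. Thus (4) is a finite-dimensional convex program. We set $\hat L_ug=\hat V_u^\top\nabla g$.

Second, we take an Euler step on a subset of the points. Let $\varrho=\max\{h,\sqrt{\Delta t}\}$, and let $\mathcal Y\ni0$ be a maximal subset of $\mathcal X$ whose points are at least $\varrho$ apart. Let $P$ be Matérn interpolation on $\mathcal Y$, which is an orthogonal projection in $H^p$. Define
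$$\Pi g=P(g-g(0)),\qquad \mathcal W=\operatorname{ran}\Pi,\qquad E_u=I+\Delta t\,\Pi\hat L_u\ \text{ on }\mathcal W.$$

Third, we add damping. Fix a smooth probability density $\beta$ supported in $\mathbb X$. By convexity,
$$(S_\sigma g)(x)=\int g\big((1-\sigma)x+\sigma y\big)\beta(y)\,\mathrm dy,\qquad x\in\mathbb X,\quad 0<\sigma<1,$$
uses only values of $g$ on $\mathbb X$. For a parameter $\Gamma\ge2$, we extrapolate to $\sigma=0$:
$$S=\sum_{i=0}^{p-2}\alpha_iS_{\sigma_i},\qquad \sigma_i=\Gamma^i(\Gamma\varepsilon)^{1/(p-1)},\qquad \alpha_i=\prod_{\substack{0\le j\le p-2\\ j\ne i}}\frac1{1-\Gamma^{i-j}}. \tag{5}$$
For a gain $\Lambda\ge0$, put $\eta=\Lambda\Delta t$, $\mu=1-\eta$ and
$$M_u=(\mu I+\eta\,\Pi S)E_u\quad\text{on }\mathcal W.$$

Finally, we return to the Wendland dictionary. With operators acting componentwise, let $Q_u=(M_u-\mu I)\Pi\Psi$ and
$$A(u)=\mu I+\begin{bmatrix}Q_u(\xi_1)&\cdots&Q_u(\xi_d)\end{bmatrix}K_{\mathcal X}^{-1},\qquad B_0=\Delta t\,D\Psi(0)\hat G_c(0). \tag{6}$$
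Since $M_u$ is affine in $u$, this is a model of the form (2). The state is read out linearly as
$$\hat x_k=\Xi z_k,\qquad \Xi=\begin{bmatrix}(\Pi\,\mathrm{id})(\xi_1)&\cdots&(\Pi\,\mathrm{id})(\xi_d)\end{bmatrix}K_{\mathcal X}^{-1}.$$

### B. Rigorous error bounds

The next assumption is needed only for bounds that are uniform in the horizon.

**Assumption 4.** We have $F_u(\mathbb X)\subset\mathbb X$ for all $u\in\mathbb U$. There are $\kappa,\lambda>0$ and a nonempty compact set $\mathbb U_0\subset\mathbb U$ such that any two trajectories in $\mathbb X$ driven by the same inputs from $\mathbb U_0$ satisfy
$$\|x_k-x_k'\|\le\kappa e^{-\lambda t_k}\|x_0-x_0'\|,\qquad k\ge0. \tag{7}$$

For $\mathbb U_0=\mathbb U$, this is incremental exponential stability with an arbitrary overshoot $\kappa$. If (1) has these properties in continuous time, the same $\kappa$ and $\lambda$ serve for every $\Delta t$.

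For $\mathbb U_0=\{0\}$, condition (7) only requires exponential stability of the origin on $\mathbb X$. Indeed, $\|x_k\|\le\kappa_0e^{-\lambda t_k}\|x_0\|$ implies $\|DF_0(0)^k\|\le\kappa_0e^{-\lambda t_k}$. The perturbations $\|DF_0(x_k)-DF_0(0)\|\le C\Delta t\,e^{-\lambda t_k}$ have a bounded sum, so Gronwall's inequality and convexity give (7).

**Theorem 5.** *Let Assumptions 1 and 2 hold, and consider (2) with the matrices (6) in one of the following cases.*

*(a) $\Lambda=0$. Set $\omega(u)=\omega_0$, with a suitable constant $\omega_0>0$.*

*(b) Assumption 4 holds, $\gamma\in(0,\lambda)$, and first $\Lambda$ and then $\Gamma$ are fixed sufficiently large. Set $\omega(u)=-\gamma+C_0\operatorname{dist}(u,\mathbb U_0)$, with a suitable constant $C_0>0$.*

*Then there are $C,\varepsilon_0>0$ such that, whenever $\varepsilon\le\varepsilon_0$,*
$$\|r(x,u)\|\le C\sqrt d\,\Delta t\,\big(\varepsilon\|x\|+\Delta t\|u\|\big)\qquad\text{on }\mathbb X\times\mathbb U. \tag{8}$$
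*Moreover, for every $N\ge0$ and every trajectory $x_0,\dots,x_N\in\mathbb X$ with inputs in $\mathbb U$,*
$$\|\Psi(x_N)-z_N\|\le C\sqrt d\,\varepsilon\,\Sigma_N,\qquad \|x_N-\hat x_N\|\le C\varepsilon\,(\|x_N\|+\Sigma_N), \tag{9}$$
*where*
$$\Sigma_N=\Delta t\sum_{k=0}^{N-1}\exp\Big(\Delta t\sum_{i=k+1}^{N-1}\omega(u_i)\Big)\big(\|x_k\|+\|u_k\|\big).$$
*All constants and thresholds depend only on $s,\mathbb X,\mathbb U,C_U$, a $C^p$ bound for $V$ on a fixed neighborhood of $\mathbb X$, and, in case (b), on $\kappa,\lambda,\gamma,\beta$ and the parameters already fixed. They do not depend on $N$, $d$, $\mathcal X$ or $\Delta t$.*

*Proof.* See Appendix A. ∎

Compared with (3), the bound (8) gains a factor $\Delta t$ in the interpolation term and contains no $\|K_{\mathcal X}^{-1}\|$. Thus $h$ and $\Delta t$ may tend to zero at unrelated speeds. The main gain is (9), which concerns the surrogate simulated without any further lifting. Its second inequality is in the original coordinates, so it does not depend on how $\Psi$ is scaled. Our constants are less explicit than those of [1], and we do not claim that the exponent of $h$ is optimal.

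**Corollary 6.** *In case (b) with $\mathbb U_0=\mathbb U$, the following holds on every finite or infinite horizon, with the same constant:*
$$\|x-\hat x\|_{\ell^q}\le C\varepsilon\,\big(\|x\|_{\ell^q}+\|u\|_{\ell^q}\big),\qquad 1\le q\le\infty. \tag{10}$$
*If $\mathbb U_0=\{0\}$, then (10) holds for all inputs with $\Delta t\sum_k\|u_k\|^2\le\mathcal E$, where $C$ also depends on $\mathcal E$.*

*Proof.* Apply Young's convolution inequality to (9). For the second claim, first use $\omega(u)\le-\gamma/2+C_0^2\|u\|^2/(2\gamma)$. ∎

**Remark 7.** Let $\mathbb U_0=\mathbb U$ and $J=\sum_k(\|x_k\|^2+\|u_k\|^2)$, and let $\hat J$ be the same cost with $\hat x_k$ in place of $x_k$. By (10), $|\hat J^{1/2}-J^{1/2}|\le C\varepsilon J^{1/2}$ on every finite horizon. For small $\varepsilon$, an input sequence that is optimal for the surrogate is therefore optimal for the sampled system up to a factor $1+C\varepsilon$. Letting the horizon grow gives the same conclusion for the infinite horizon.

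## IV. EXAMPLES

Three analytical examples show that the matrices of [1] have to be changed, that the order in $\Delta t$ is optimal, and that stability of the origin alone does not suffice for persistent inputs.

**Proposition 8.** *Consider $\dot x=-x+u$ with $\mathbb X=\mathbb U=[-1,1]$, uniform grids, $\Delta t=1/N$, $x_0=0$ and $u_k\equiv-1$. With the matrices of [1], the error at time $1$ satisfies*
$$\liminf_{h\to0}\ d^{-1/2}\|\Psi(x_N)-z_N\|\ge c\,2^NN^{-2s-3/2}-\theta_{1,s}(0),$$
*where $c>0$ does not depend on $N$.*

*Proof.* Here $F_u(x)=ax+(1-a)u$ with $a=e^{-1/N}$, so the affine regression in [1] recovers $F_0$ and $F_1$ exactly on $\mathcal X$. The matrices of [1] then satisfy $A\Phi=I_{\mathcal X}\mathcal K_0\Phi$, $B_1\Phi=I_{\mathcal X}(\mathcal K_1-\mathcal K_0)\Phi$ and $B_0=B_1\Phi(0)$. Hence the entry of $z_N+\Phi(0)$ with center $y$ is $[I_{\mathcal X}(2\mathcal K_0-\mathcal K_1)]^N\phi_y(0)$.

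On the native space over $\mathbb X$, both Koopman operators are bounded, $I_{\mathcal X}\to I$ strongly, and $\{\phi_y:y\in\mathbb X\}$ is compact. So this entry converges, uniformly in $y$, to
$$\chi(y)=(2\mathcal K_0-\mathcal K_1)^N\phi_y(0).$$

Expanding the power gives $2^N\theta_{1,s}(|y|)$ plus multiples of $\theta_{1,s}(|b-y|)$ with $\ell\le b\le1-1/e$, where $\ell=(1-a)/e\asymp1/N$. On $(-\ell,\ell)$, the latter terms are polynomials of fixed degree, while the first contains a nonzero multiple of $|y|^{2s+1}$. Rescaling and equivalence of norms in finite dimension give $\|\chi\|_{L^2(-\ell,\ell)}\ge c2^N\ell^{2s+3/2}$. Finally, $d^{-1}\|z_N+\Phi(0)\|^2\to\frac12\int_{-1}^1\chi^2$ and $\|\Phi(x_N)\|\le\sqrt d\,\theta_{1,s}(0)$. ∎

Thus (9) fails for those matrices when the data are dense relative to $\Delta t$, even for a stable linear system. This does not contradict the one-step bound of [1].

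For the other two examples, a *bilinear predictor* is a model of the form (2) with any continuous finite-dimensional lifting, any matrices and any affine read-out $\hat x_N$. Such a predictor is affine in each $u_k$ separately. It therefore commutes with expectation over a sequence $U$ of independent random inputs. If its error at step $N$ is at most $\bar e$ for all inputs, then
$$\|\mathbb E\,x_N(x_0,U)-x_N(x_0,\mathbb EU)\|\le2\bar e. \tag{11}$$

First-order accuracy of the usual bilinear models is known from [23]. The next result shows that no choice of lifting does better in general.

**Proposition 9.** *Let $x=(y,w)$ with $\dot y=-y+u$ and $\dot w=-2w+y^2$, and let $\mathbb X=[-1,1]^2$, $\mathbb U=[-1,1]$. Assumption 4 holds with $\mathbb U_0=\mathbb U$ and $\lambda=1$. For $\Delta t=1/N\le1/4$, every bilinear predictor has worst-case error at least $\Delta t/(16e^3)$ at time $1$.*

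*Proof.* Invariance follows from the signs of the vector field on the boundary, and (7) from variation of constants. Start at $0$ and apply independent random signs. Their mean is the zero input, which produces the zero trajectory.

For $t\in[1/2,1]$, at least $N/4$ completed sampling intervals each contribute at least $(\Delta t/e)^2$ to $\mathbb E\,y(t)^2$. Hence
$$\mathbb E\,w(1)\ge\int_{1/2}^1e^{-2(1-t)}\,\mathbb E\,y(t)^2\,\mathrm dt\ge\frac{\Delta t}{8e^3}.$$
Now apply (11). ∎

**Proposition 10.** *Let $\mathbb X$ be forward invariant, and let $F_0^k\to0$ uniformly on $\mathbb X$. Suppose a bilinear predictor has error at most $\bar e$ for all times, initial states and inputs. Then any two trajectories driven by the same inputs from $\vartheta\mathbb U$, with $0<\vartheta<1$, satisfy $\limsup_N\|x_N-x_N'\|\le6\bar e$.*

*Proof.* The affine maps $z_0\mapsto\hat x_N$ are bounded on the lifted image of $\mathbb X$, uniformly in $N$ and the inputs. They are therefore uniformly Lipschitz on its finite-dimensional affine hull. Given $\delta>0$, continuity of the lifting now yields a neighborhood of $0$ such that any two true trajectories starting there, with equal inputs, stay within $2\bar e+\delta$ of each other. A sufficiently long run of zero inputs maps all of $\mathbb X$ into this neighborhood.

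Independently for each $k$, let $U_k=u_k/\vartheta$ with probability $\vartheta$ and $U_k=0$ otherwise. Such a run occurs almost surely, so
$$\limsup_N\mathbb E\|x_N(x_0,U)-x_N(x_0',U)\|\le2\bar e+\delta.$$
Apply (11) to both initial states and let $\delta\to0$. ∎

For instance, take $\dot x=-x+ux-2x^3$ with $\mathbb X=[-1,1]$ and $\mathbb U=[-3,3]$. Corollary 6 applies to inputs of bounded energy. For $u\equiv2$, however, both points $\pm1/\sqrt2$ are equilibria. Over all inputs and times, every bilinear predictor thus has worst-case error at least $\sqrt2/6$.

## V. CONCLUSION

For sufficiently smooth dynamics and kernels, the data and dictionary of [1] yield a bilinear surrogate with proportional error bounds along entire trajectories. On a forward invariant domain, damping makes these bounds independent of the horizon. This holds for all inputs under incremental exponential stability, and for inputs of bounded energy under exponential stability of the origin. The order in the sampling period cannot be improved in general.

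## APPENDIX A. PROOF OF THEOREM 5

The proof has four parts. Parts I and II bound the estimation error and analyze one Euler step. Part III shows that the damped iteration inherits the decay of the system. Part IV turns this into bounds for the surrogate.

We take $\varepsilon$ so small that $h$, $\Delta t$, $\eta$ and all $\sigma_i$ are below $1/2$. Choose $\Omega=(1+C\Delta t)\mathbb X\subset2\mathbb X$ containing all states reached from $\mathbb X$ within one period. The fill distances of $\mathcal X$ and $\mathcal Y$ in $\Omega$ are at most $h+C\Delta t$ and $C\varrho$, respectively.

Assumption 2 gives $2s\ge n+2$, so $p-1\ge\tau$ and $p-2-n/2\ge s\ge2$. Hence $H^p$ embeds in $C^3$, and
$$\varrho^{p-2-n/2}+(h+\Delta t)^{s-1/2}\le C\varepsilon. \tag{12}$$
Additive constants affect neither $\Pi$ nor the seminorms. Up to such a constant, each $g$ on $\mathbb X$ with $|g|_p<\infty$ has an extension with $\|g\|_{H^p}\le C|g|_p$. We use this extension without further mention.

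### Part I – Estimation and interpolation

*a) Vector fields.* By the midpoint rule, the objective (4) is at most $C$ at $V$, and hence also at $\hat V$. Thus $\|\hat V\|_{H^p}\le C$, and $Z=\hat V-V$ satisfies $\|Z_{u_{jl}}\|\le C\Delta t^2$ at the corresponding midpoints. These lie within $C\Delta t$ of $\xi_j$, so Assumption 1 gives
$$\|Z(\xi_j)\|\le C\big(\Delta t^2+\Delta t\|Z\|_{C^1(\Omega)}\big).$$
Apply Lemma 3(a) with $\nu=h+C_1\Delta t$:
$$\|Z\|_{C^1(\Omega)}\le C\nu^{p-1-n/2}+\frac C{C_1}\big(\Delta t+\|Z\|_{C^1(\Omega)}\big).$$
For a large fixed $C_1$, the last term can be absorbed. We obtain
$$\|Z\|_{C^1(\Omega)}\le C\varepsilon,\qquad \|Z(0)\|\le C\Delta t,\qquad \|Z_u(x)\|\le C\varepsilon(\|x\|+\|u\|), \tag{13}$$
where the last bound uses $\hat f_c(0)=f_c(0)=0$.

*b) Interpolation.* We claim that, with the seminorms taken even over $\Omega$,
$$\|\Pi g\|_{H^p}\le C\|g\|_{H^p},\qquad |\Pi g-g|_2\le C\varepsilon\|g\|_{H^p}, \tag{14}$$
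$$\|\Pi g\|_{H^p}\le C\varrho^{-1}\|g\|_{H^{p-1}},\qquad |\Pi g-g|_1+|I_{\mathcal X}\Pi g-g|_1\le C\varepsilon\|g\|_{H^{p-1}}. \tag{15}$$
Subtracting $g(0)$ times a fixed cutoff equal to one on $2\mathbb X$, we may assume $g(0)=0$, so that $\Pi g=Pg$. Then (14) follows from orthogonality, Lemma 3(a) and (12).

For (15), take $g^\sharp$ from Lemma 3(b) with $k=p-1$. Since $Pg=Pg^\sharp$, the first inequality follows. The function $Pg-g^\sharp$ vanishes on $\mathcal Y$, so Lemma 3(a) gives
$$\|Pg\|_{H^{p-1}(\Omega)}\le\|g^\sharp\|_{H^{p-1}(\Omega)}+C\varrho\|g^\sharp\|_{H^p}\le C\|g\|_{H^{p-1}}.$$
Because $p-1\ge\tau$, Sobolev extension and the minimal-norm property of Wendland interpolation give $\|I_{\mathcal X}Pg\|_{H^\tau}\le C\|g\|_{H^{p-1}}$. Now apply Lemma 3(a) to $Pg-g$ on $\mathcal Y$ with $k=p-1$, and to $I_{\mathcal X}Pg-Pg$ on $\mathcal X$ with $k=\tau$. Together with (12), this proves (15).

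### Part II – One Euler step

*a) Stability.* Let $w\in\mathcal W$. Matérn translates belong to $H^k$ for all $k<2p-n/2$, so $w\in H^{p+1}$ and $\hat L_uw\in H^p$. The $H^p$ inner product is a positive combination of $L^2$ products of derivatives. For $|\alpha|\le p$,
$$\int(\hat V_u^\top\nabla\partial^\alpha w)\,\partial^\alpha w=-\frac12\int(\operatorname{div}\hat V_u)\,|\partial^\alpha w|^2.$$
With the commutator estimate in Lemma 3(c), this yields
$$\langle P\hat L_uw,w\rangle_{H^p}=\langle\hat L_uw,w\rangle_{H^p}\le C\|w\|_{H^p}^2.$$
The difference $P\hat L_uw-\Pi\hat L_uw=(\hat L_uw)(0)\,P1$ has norm at most $C\|w\|_{H^p}$. Also, $\|\hat L_uw\|_{H^{p-1}}\le C\|w\|_{H^p}$. By (15) and $\Delta t\le\varrho^2$,
$$\|E_uw\|_{H^p}^2\le\big(1+C\Delta t+C\Delta t^2\varrho^{-2}\big)\|w\|_{H^p}^2\le e^{2\omega_0\Delta t}\|w\|_{H^p}^2. \tag{16}$$
We choose $\omega_0\ge1$ so large that also $\|DF_u\|\le e^{\omega_0\Delta t}$.

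*b) Consistency.* With $L_u=V_u^\top\nabla$, Taylor's formula along the flow $\varphi_u^t$ reads
$$g\circ F_u-g-\Delta t\,L_ug=\int_0^{\Delta t}(\Delta t-t)\,(L_u^2g)\circ\varphi_u^t\,\mathrm dt.$$
Using $H^p\subset C^3$ and (13), we get
$$|g\circ F_u-g-\Delta t\,\hat L_ug|_1\le C\Delta t\,\varepsilon\|g\|_{H^p}. \tag{17}$$
Applying (15) to $\hat L_uw$ then gives
$$|E_uw-w\circ F_u|_1\le C\Delta t\,\varepsilon\|w\|_{H^p},\qquad w\in\mathcal W. \tag{18}$$

### Part III – Propagation of observables

Fix $\psi$ with $|\psi|_p\le C$ and inputs $v_0,v_1,\ldots\in\mathbb U$. Define $\psi_0=\Pi\psi$ and
$$w_{l+1}=E_{v_l}\psi_l,\qquad g_{l+1}=Sw_{l+1},\qquad \psi_{l+1}=M_{v_l}\psi_l=\mu w_{l+1}+\eta\,\Pi g_{l+1}.$$
Put $a_l=\exp(\Delta t\sum_{i<l}\omega(v_i))$. We show that
$$\|\psi_l\|_{H^p}+\mu^l\le Ca_l, \tag{19}$$
and that, in case (b), for $l\ge1$,
$$\|w_l\|_{H^p}+|g_l|_p\le Ca_l,\qquad |g_l-w_l|_1\le C\varepsilon a_l. \tag{20}$$
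In case (a), (19) follows directly from (16). The rest of this part treats case (b). Set $\delta=(\lambda-\gamma)/2$. Until $\Gamma$ is fixed in step d), constants $C$ do not depend on $\Gamma$.

*a) An adapted seminorm.* For $\mathbf u\in\mathbb U_0^N$, write $F_{\mathbf u}=F_{u_{N-1}}\circ\cdots\circ F_{u_0}$. By (7), $\|DF_{\mathbf u}\|\le\kappa e^{-\lambda t_N}$ on $\mathbb X$. Since $\|D^jF_u\|\le C\Delta t$ for $2\le j\le p$, the chain rule gives
$$\|D^2F_{\mathbf u}\|\le C\Delta t\sum_{k<N}e^{-\lambda(t_N-t_{k+1})}e^{-2\lambda t_k}\le Ce^{-\lambda t_N}.$$
Define a norm at each $x\in\mathbb X$ by
$$\|v\|_x=\sup_{N\ge0,\ \mathbf u\in\mathbb U_0^N}e^{\lambda t_N}\|DF_{\mathbf u}(x)v\|.$$
The two derivative bounds imply
$$\|v\|\le\|v\|_x\le\kappa\|v\|,\qquad \|v\|_y\le(1+C\|x-y\|)\|v\|_x. \tag{21}$$
By construction, $\|DF_u(x)v\|_{F_u(x)}\le e^{-\lambda\Delta t}\|v\|_x$ for $u\in\mathbb U_0$. Since $\|F_u-F_{u'}\|_{C^1}\le C\Delta t\|u-u'\|$, comparison with a nearest input in $\mathbb U_0$ and (21) yield
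$$\|DF_u(x)v\|_{F_u(x)}\le e^{(-\lambda+C\operatorname{dist}(u,\mathbb U_0))\Delta t}\|v\|_x,\qquad u\in\mathbb U.$$

Let $[g]_j$ be the essential supremum over $x\in\mathbb X$ of the norm of the multilinear form $D^jg(x)$ with respect to $\|\cdot\|_x$. In the chain rule for $D^j(g\circ F_u)$, every term except the leading one contains a derivative of $F_u$ of order at least two. Therefore, for a suitable $C_0$ and $1\le j\le p$,
$$[g\circ F_u]_j\le e^{(-\lambda+C_0\operatorname{dist}(u,\mathbb U_0))\Delta t}[g]_j+C\Delta t\sum_{1\le i<j}[g]_i.$$
Set $|g|_*=\sum_{j=1}^pb^j[g]_j$ with $0<b\le1/2$. The lower-order terms contribute at most $2Cb\,\Delta t\,|g|_*$. For a small fixed $b$, the seminorm $|\cdot|_*$ is equivalent to $|\cdot|_p$ and satisfies
$$|g\circ F_u|_*\le e^{(\omega(u)-\delta)\Delta t}|g|_*. \tag{22}$$

*b) The filter.* As $\Gamma\to\infty$, the weights in (5) satisfy $\alpha_0\to1$ and $\alpha_i\to0$ for $i\ge1$. Hence $\bar\alpha:=\sum_i|\alpha_i|$ is bounded and tends to one. We have
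$$|Sg|_*\le\bar\alpha(1+C\sigma_{p-2})|g|_*,\qquad |Sg|_*\le\frac{C}{\Gamma\varepsilon}|g|_1,\qquad |Sg-g|_1\le C_\Gamma\,\varepsilon|g|_p. \tag{23}$$

For the first bound, the map $x\mapsto(1-\sigma)x+\sigma y$ sends $\mathbb X$ into itself, moves points by at most $C\sigma$, and has derivative $(1-\sigma)I$. By (21), composition with it increases each $[g]_j$ by a factor of at most $1+C\sigma$. Average over $y$ and sum over $i$.

For the second bound, write
$$\nabla S_\sigma g(x)=(1-\sigma)\int_{\mathbb X}\nabla g(y)\,\sigma^{-n}\beta\Big(\frac{y-(1-\sigma)x}\sigma\Big)\mathrm dy.$$
Differentiating $\beta$ gives $|S_\sigma g|_p\le C\sigma^{1-p}|g|_1$, and $\sigma_i^{p-1}\ge\Gamma\varepsilon$.

For the third bound, the function $\sigma\mapsto(1-\sigma)\nabla g(x+\sigma(y-x))$ differs from its Taylor polynomial of degree $p-2$ by at most $C\sigma^{p-1}|g|_p$. The $\alpha_i$ are the Lagrange weights for evaluation at $\sigma=0$, so they map this polynomial to $\nabla g(x)$.

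We also note that $|Sg|_1\le\bar\alpha|g|_1$.

*c) Undamped stretches.* Iterate (16) and (18), starting from (14). Forward invariance and $\|DF_u\|\le e^{\omega_0\Delta t}$ give $|g\circ F_u|_1\le e^{\omega_0\Delta t}|g|_1$. For $i<l$, we thus obtain
$$
\begin{aligned}
\|E_{v_{l-1}}\cdots E_{v_i}\Pi g\|_{H^p}&\le Ce^{\omega_0t_{l-i}}|g|_*,\\
|E_{v_{l-1}}\cdots E_{v_i}\Pi g-\mathcal K_{v_{l-1}}\cdots\mathcal K_{v_i}g|_1&\le C\varepsilon(1+t_{l-i})e^{\omega_0t_{l-i}}|g|_*\le C\varepsilon e^{2\omega_0t_{l-i}}|g|_*.
\end{aligned}\tag{24}
$$

*d) Induction over all steps.* Fix $\Lambda\ge2(2\omega_0+\gamma)$, and normalize $|\psi|_*\le1$. Put $g_0=\psi$. Unrolling $w_{l+1}=E_{v_l}(\mu w_l+\eta\Pi g_l)$ gives
$$w_l=\sum_{i=0}^{l-1}\pi_{il}\,E_{v_{l-1}}\cdots E_{v_i}\Pi g_i,\qquad \pi_{0l}=\mu^{l-1},\quad \pi_{il}=\eta\mu^{l-1-i}\ \ (i\ge1).$$
We compare $w_l$ with the same sum for the exact dynamics,
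$$\bar w_l=\sum_{i=0}^{l-1}\pi_{il}\,\mathcal K_{v_{l-1}}\cdots\mathcal K_{v_i}g_i.$$

Let $\rho=\Lambda/(\Lambda+\delta)<1$ and $R=2/(1-\rho)$. We claim that $|g_l|_*\le Ra_l$ for all $l$. This holds for $l=0$. Assume it for all $i<l$. By (22) and $|g_0|_*\le1$,
$$|\bar w_l|_*\le a_l\Big(1+R\sum_{j\ge1}\eta\mu^{j-1}e^{-\delta t_j}\Big)=a_l\Big(1+\frac{R\eta}{e^{\delta\Delta t}-\mu}\Big)\le a_l(1+\rho R)=\frac{1+\rho}2Ra_l. \tag{25}$$

Since $\omega\ge-\gamma$, we have $a_i\le a_le^{\gamma t_{l-i}}$. The choice of $\Lambda$ gives $e^{(2\omega_0+\gamma)t_j}\le e^{\eta j/2}$. Using (24) and $\mu\le e^{-\eta}$, we find
$$\|w_l\|_{H^p}+\varepsilon^{-1}|w_l-\bar w_l|_1\le CRa_l\sum_{i<l}\pi_{il}\,e^{\eta(l-i)/2}\le CRa_l, \tag{26}$$
because the last sum is at most $e^\eta(1+\eta\sum_{j\ge1}e^{-\eta j/2})\le3e$.

Now split $g_l=S\bar w_l+S(w_l-\bar w_l)$. The first two bounds in (23), together with (25) and (26), give
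$$|g_l|_*\le\Big(\bar\alpha(1+C\sigma_{p-2})\frac{1+\rho}2+\frac C\Gamma\Big)Ra_l.$$
Fix $\Gamma$ so large that $\bar\alpha(1+\rho)/2+C/\Gamma<1$. Since $\sigma_{p-2}\to0$ as $\varepsilon\to0$, the bracket is at most one for $\varepsilon\le\varepsilon_0$. Neither choice depends on $l$, so the induction closes.

The first bound in (20) follows from the claim and (26). The second follows from (23), (25), (26) and
$$|g_l-w_l|_1\le|(S-I)\bar w_l|_1+(1+\bar\alpha)|w_l-\bar w_l|_1.$$
Finally, (19) follows from $\psi_l=\mu w_l+\eta\Pi g_l$, (14) and $\mu^l\le e^{-\gamma t_l}\le a_l$.

### Part IV – Errors of the surrogate

*a) Propagated rows.* Since $Q_u(0)=0$, definition (6) says that
$$A(u)\Psi=\mu\Psi+I_{\mathcal X}(M_u-\mu I)\Pi\Psi. \tag{27}$$
Likewise, $\Xi\Psi=I_{\mathcal X}\Pi\,\mathrm{id}$. We treat two kinds of row vectors $c^\top$ together:

- $c^\top$ is the $j$th unit row, and $\psi=\Psi_j$;
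- $c^\top$ is the $j$th row of $\Xi$, and $\psi$ is the $j$th coordinate function.

In both cases, $|\psi|_p\le C$ and $c^\top\Psi=I_{\mathcal X}\psi_0+\zeta$, where $\Pi\zeta=0$ and $|\zeta|_1\le C\varepsilon$ on $\Omega$. In the first case, this follows from (15) and $\Pi I_{\mathcal X}=\Pi$. In the second, $\zeta=0$.

Put $c_l^\top=c^\top A(v_0)\cdots A(v_{l-1})$ and $\tilde\psi_l=c_l^\top\Psi$. Induction using (27) gives
$$\tilde\psi_l=I_{\mathcal X}\psi_l+\mu^l\zeta.$$
By (15) and (19),
$$|\tilde\psi_l-\psi_l|_1\le C\varepsilon a_l\qquad\text{on }\Omega. \tag{28}$$
Write $u=v_l$. Then
$$\tilde\psi_{l+1}-\tilde\psi_l=\Delta t\,I_{\mathcal X}\Pi\hat L_u\psi_l+\eta\,I_{\mathcal X}\Pi(g_{l+1}-w_{l+1})-\eta\mu^l\zeta,$$
where the last two terms are absent in case (a). From (15), (19), (20) and $a_{l+1}\le Ca_l$, we conclude that
$$|\tilde\psi_{l+1}-\tilde\psi_l-\Delta t\,\hat L_u\psi_l|_1\le C\Delta t\,\varepsilon a_l. \tag{29}$$

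*b) Propagated residuals.* For $x\in\mathbb X$ and $u=v_l$,
$$c_l^\top r(x,u)=\big[\tilde\psi_l(F_u(x))-\tilde\psi_l(x)\big]-\big[\tilde\psi_{l+1}(x)-\tilde\psi_l(x)\big]-\Delta t\,\nabla\tilde\psi_l(0)^\top\hat G_c(0)u.$$
Because $f_c(0)=0$,
$$\|F_u(x)-x\|\le C\Delta t(\|x\|+\|u\|),\qquad \|F_u(x)-x-\Delta t\,V_u(x)\|\le C\Delta t^2(\|x\|+\|u\|).$$
We evaluate the three terms up to errors of size $C\Delta t\,\varepsilon a_l(\|x\|+\|u\|)$.

- The first equals $\Delta t\,\hat L_u\psi_l(x)$, by (28), Taylor's formula, (13) and (19).
- The second equals $\Delta t\,\hat L_u\psi_l(x)-\Delta t\,\hat L_u\psi_l(0)$, by (29) and $\tilde\psi_l(0)=\tilde\psi_{l+1}(0)=0$.
- The third equals $\Delta t\,\hat L_u\psi_l(0)$, by (28) and $\hat f_c(0)=0$.

These values cancel, which leaves
$$|c_l^\top r(x,u)|\le C\Delta t\,\varepsilon\,a_l\,(\|x\|+\|u\|). \tag{30}$$

*c) Trajectory bound.* From (2),
$$\Psi(x_N)-z_N=\sum_{k=0}^{N-1}A(u_{N-1})\cdots A(u_{k+1})\,r(x_k,u_k).$$
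Apply (30) with $v_i=u_{N-1-i}$ and $l=N-1-k$. This gives $|c^\top(\Psi(x_N)-z_N)|\le C\varepsilon\Sigma_N$. The $d$ unit rows yield the first inequality in (9). The rows of $\Xi$ yield the second, since $\|x-\Xi\Psi(x)\|\le C\varepsilon\|x\|$ by (15).

*d) One-step bound.* Let $\psi=\Psi_j$ and $v_0=u$, so that $\tilde\psi_0=\psi$. Up to a term independent of $x$, the $j$th component of $r(\cdot,u)$ is
$$\big(\psi\circ F_u-\psi-\Delta t\,\hat L_u\psi\big)+\Delta t\,\hat L_u(\psi-\Pi\psi)-\big(\tilde\psi_1-\tilde\psi_0-\Delta t\,\hat L_u\psi_0\big).$$
By (17), (14) and (29), its Lipschitz constant on $\mathbb X$ is at most $C\Delta t\,\varepsilon$. At $x=0$, Taylor's formula and (13) give
$$|r_j(0,u)|=\big|\psi(F_u(0))-\Delta t\,\nabla\psi(0)^\top\hat G_c(0)u\big|\le C\big(\Delta t^2+\Delta t\|Z(0)\|\big)\|u\|\le C\Delta t^2\|u\|.$$
Combining the $d$ components proves (8). ∎
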